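# FlexGrad Anneals Itself: Cube-Root Regret from a Root-Free Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlexGrad step size divides the magnitude of the gradient sum by the sum of squared gradients. It has been analyzed only inside dual averaging, and it is expected to behave like AdaGrad under noise. We ask what it does inside gradient descent, and find that it adapts to curvature. Applied coordinate-wise on a box, it has regret $O(\sqrt n)$ for convex losses and $O(n^{1/3})$ for strongly convex losses, without knowing the curvature or the gradient scale. Under growth of order $q\ge2$, the exact exponent is $(q-1)/(2q-1)$. The dual-averaging form does not share this improvement, and neither does any step size that sees only gradient magnitudes. We also construct a steeper function of the same two sums with which gradient descent attains both minimax orders, $O(\sqrt n)$ and $O(\log n)$, at every horizon.

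## 1 Introduction

A step size of order $1/\sqrt k$ suits convex losses but is too large for strongly convex ones. Under persistent noise, AdaGrad cannot tell the two apart. Barros, Defazio and Guigues (2026) proposed FlexGrad, a rule that also responds to correlations between gradients. In each coordinate,
$$
\gamma_{k+1}=\frac{D|s_{k+1}|}{v_{k+1}},\qquad s_{k+1}=\sum_{i=0}^k g_i,\qquad v_{k+1}=\sum_{i=0}^k g_i^2 .
$$
This rule can be used in two ways.

**Anchored form.** The update is $x_{k+1}=x_0-\gamma_{k+1}s_{k+1}$. The existing convergence theory covers this form.

**Descent form.** The update is $x_{k+1}=x_k-\gamma_{k+1}g_k$. This is the limit, as $\beta\to1$ and without momentum, of the moving-average variant that Barros et al. use to train language models. We know of no analysis of it.

Barros et al. reason that near an optimum $s_k$ resembles a random walk, so that $\gamma_k$ decays like $k^{-1/2}$. However, the gradients depend on the iterates, and in the descent form this feedback changes the exponent. On a noisy quadratic we prove that $\sum_{k\le n}\mathbb E\gamma_k\asymp n^{1/3}$, which corresponds to the schedule $k^{-2/3}$. The regret improves accordingly, even against an adversary.

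| Method | Convex regret | Regret under quadratic growth |
|---|---|---|
| Magnitude-only step sizes (Theorem 6) | if $O(\sqrt n)$ | then $\Omega(\sqrt n)$ |
| Anchored FlexGrad (Theorem 5) | $O(\sqrt n)$, up to an irregularity factor | $\Omega(\sqrt n)$ |
| Descent FlexGrad (Theorems 2 and 4) | $O(\sqrt n)$ | $\Theta(n^{1/3})$ |
| Steep variant (Theorem 3) | $O(\sqrt n)$ | $O(\log n)$ |

Section 2 discusses earlier work, and Section 3 explains the mechanism. Section 4 gives the guarantees for descent FlexGrad, Section 5 develops the steep variant, and Section 6 gives the lower bounds. All proofs are in the appendix.

## 2 Related Work

Gradient descent has regret $O(\sqrt n)$ with steps of order $1/\sqrt k$ (Zinkevich, 2003), and $O(\log n)$ on $\mu$-strongly convex losses with steps $1/(\mu k)$ (Hazan et al., 2007). Both orders are minimax (Abernethy et al., 2008). AdaGrad (Duchi et al., 2011) adapts the first schedule to the gradient scale. The logarithmic bounds of Bartlett et al. (2007) and Mukkamala and Hein (2017) require curvature information.

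The best guarantee we know for a step size that receives no such information is that of AdaOGD (Jordan et al., 2023). Its regret is $O(\log^2 n)$ plus a term exponential in $1/(\mu^2\log n)$, and it does not attain the convex rate. On boxes, Theorem 3 removes one logarithm, makes the dependence on $1/\mu$ nearly linear, and keeps the convex rate.

Gradient correlations have been used to set step sizes since Kesten (1958), whose rule has an asymptotic stochastic theory (Delyon and Juditsky, 1993). GradaGrad (Defazio et al., 2022) and FlexGrad have finite-time guarantees of AdaGrad's order. Our bounds give a polynomial separation between such a rule and all magnitude-only rules.

Outside the class of step-size rules, adaptation to curvature is well developed. MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) aggregate $O(\log n)$ learners, and Maler attains both minimax orders on general convex sets. Two recent preprints use a single learner: a quadratic leader (Asgari, 2026), and a learner on a lifted space (arXiv:2612.49342).

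The closest idea is due to Cutkosky and Boahen (2017) and Cutkosky and Orabona (2018), who center a parameter-free learner at a weighted mean of its past iterates. The latter obtain regret $O(\log^2 n/\mu)$, with extra logarithms in the convex case. We show that descent FlexGrad performs a similar centering implicitly. We handle constraints with the reduction of Cutkosky (2020), and the cubic potential $|s|^3/v$ in our proof already appears in Barros et al.

## 3 Motivation

In the anchored form, $|x_k-x_0|=Ds_k^2/v_k$. Eliminating $s_k$ gives
$$
\gamma_k=\sqrt{D|x_k-x_0|/v_k}.
$$
Once the iterates settle at a point other than $x_0$, this is a constant multiple of AdaGrad's step size.

For the descent form, define an anchor by $c_k=x_k+Ds_k|s_k|/(2v_k)$. Then
$$
\gamma_k=\sqrt{2D|x_k-c_k|/v_k}.
$$
This anchor moves. Appendix A.1 shows that whenever $v_k>0$,
$$
c_k=\frac1{v_k}\sum_{i<k}g_i^2\Big(x_i-\frac D2\theta_i\Big),\qquad |\theta_i|\le1, \tag{1}
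$$
where $\theta_i=\operatorname{sgn}(c_i-x_i)$ if $|s_i|>|g_i|$. Both terms pull the anchor toward the iterates. The step size therefore measures the fluctuation of the iterates around their own center.

This suggests the rate. Near a quadratic minimum, a step size $\gamma$ produces fluctuations of order $\sqrt\gamma$. Then $\gamma^2\approx\sqrt\gamma/k$, so $\gamma\approx k^{-2/3}$. The next section replaces this heuristic by an inequality valid for every gradient sequence.

## 4 Convergence Theory

We begin with a single unconstrained coordinate. Throughout, $0/0=0$.

**Theorem 1.** *For every $D>0$, every real sequence $(g_k)$, and every $u\in\mathbb R$, descent FlexGrad satisfies*
$$
\sum_{k<n}g_k(x_k-u)+\frac25\sum_{k<n}\gamma_{k+1}g_k^2
\le\sum_{k<n}\frac{g_k^2}{\sqrt{v_{k+1}}}
\left(3\sqrt{D|x_k-u|}+\frac{4|x_k-u|^{3/2}}{\sqrt D}+\frac{6D|g_k|}{\sqrt{v_{k+1}}}\right).
$$

AdaGrad's bound involves the largest distance $|x_k-u|$ and an additional term of order $D\sqrt{v_n}$. Here each round is charged according to its own distance, so the bound improves as the iterates approach $u$.

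The proof starts from an identity that holds for any step-size rule $\gamma(s,v)$ that is even and locally Lipschitz in $s$. Define
$$
p_k=\int_0^{s_k}\gamma(t,v_k)\,dt,\qquad
\Psi_k=\int_0^{s_k}t\,\gamma(t,v_k)\,dt,\qquad c_k=x_k+p_k .
$$

**Lemma 1.** *Let $x_{k+1}=x_k-\gamma(s_{k+1},v_{k+1})g_k$. Write $(s,v)=(s_k,v_k)$ and $(s',v')=(s_{k+1},v_{k+1})$, and set*
$$
\begin{aligned}
\delta_k&=\int_s^{s'}(t-s)\,\partial_t\gamma(t,v')\,dt+\int_0^s[\gamma(t,v)-\gamma(t,v')]\,dt,\\
\ell_k&=\int_s^{s'}(t-s)\,\partial_t[t\gamma(t,v')]\,dt+\int_0^st\,[\gamma(t,v)-\gamma(t,v')]\,dt .
\end{aligned}
$$
*Then $c_{k+1}=c_k-\delta_k$, and*
$$
\sum_{k<n}g_k(x_k-u)=s_n(x_n-u)+\Psi_n+\sum_{k<n}\ell_k .
$$

The cost $\ell_k$ and the anchor's displacement $\delta_k$ have nearly the same form. When the anchor is much farther from $u$ than the iterate is, it moves toward $u$, and this progress pays for the cost.

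To obtain rates, we run the method coordinate-wise on a box. The coordinate-wise distance bounds assumed by Barros et al. supply such a box.

> **Algorithm 1: Descent FlexGrad**
>
> **Input:** a box $X=\prod_{j=1}^d I_j$, a point $x_0\in X$, and positive numbers $D_j\ge|I_j|$.
>
> Set $s_0=v_0=0$. For $k=0,\dots,n-1$, with all operations coordinate-wise:
>
> 1. Play the projection $\tilde x_k=\Pi_X(x_k)$ and receive $\tilde g_k$.
> 2. Set $g_k=0$ where $\tilde g_k(x_k-\tilde x_k)<0$, and $g_k=\tilde g_k$ elsewhere.
> 3. Set $s_{k+1}=s_k+g_k$ and $v_{k+1}=v_k+g_k^2$.
> 4. Set $\gamma_{k+1}=D|s_{k+1}|/v_{k+1}$ and $x_{k+1}=x_k-\gamma_{k+1}g_k$.
>
> **Return** $\hat x_n=\frac1n\sum_{k<n}\tilde x_k$.

For $q\ge2$, $\mu>0$ and $u\in X$, define
$$
R_n(u)=\sum_{k<n}\langle\tilde g_k,\tilde x_k-u\rangle,\qquad
R_n^{q,\mu}(u)=R_n(u)-\mu\sum_{k<n}\|\tilde x_k-u\|_q^q .
$$
The regret on convex losses is at most $R_n(u)$. On $2\mu$-strongly convex losses it is at most $R_n^{2,\mu}(u)$.

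**Theorem 2.** *Algorithm 1 has the following guarantees for every $n\ge1$ and $u\in X$.*

*(i) For any gradients,*
$$
R_n(u)\le232\sum_jD_j\sqrt{\sum_{k<n}\tilde g_{k,j}^2}.
$$

*(ii) Suppose $|\tilde g_{k,j}|\le G_j$. For every $q\ge2$ and $\mu>0$, with $\kappa_j=G_j/(\mu D_j^{q-1})$,*
$$
R_n^{q,\mu}(u)+\frac25\sum_{k<n}\sum_j\gamma_{k+1,j}\,g_{k,j}^2
\le300\,n^{\frac{q-1}{2q-1}}\sum_jG_jD_j\Big(1+\kappa_j^{\frac1{2q-1}}\Big).
$$

The algorithm uses none of $n,q,\mu,G_j$. No smoothness is assumed, and there is no irregularity factor.

**Remark 1.** Let $f$ be convex with $f(x)-f_*\ge2\mu\|x-x_*\|_q^q$ on $X$, where $x_*\in X$ is its minimizer. Suppose the conditional mean of $\tilde g_k$ lies in $\partial f(\tilde x_k)$. Then
$$
\mathbb ER_n^{q,\mu}(x_*)\ge\frac12\sum_{k<n}\mathbb E[f(\tilde x_k)-f_*].
$$
For bounded gradients, Theorem 2 and Jensen's inequality give $\mathbb Ef(\hat x_n)-f_*=O(n^{-q/(2q-1)})$. Under quadratic growth the rate is $O(n^{-2/3})$.

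## 5 A Steep Variant

FlexGrad multiplies AdaGrad's step size by $z=|s|/\sqrt v$. Logarithmic regret calls for a steeper response to $z$.

In a coordinate with known gradient bound $G$, initialize $v_0=(100G)^2$. Define
$$
L=\tfrac12\log(v/v_0),\qquad
m_L(t)=\big(2+\min\{t,(L-t)_+\}\big)^2,\qquad
H_L(\lambda)=\int_0^\lambda\frac{dt}{m_L(t)} .
$$
The steep step size is
$$
\gamma(s,v)=\frac{D\sqrt{v_0}}{v}\,e^{\lambda(s,v)},\qquad
\lambda(s,v)=H_L^{-1}\big(|s|/\sqrt v\big). \tag{2}
$$
The function $H_L$ consists of three fractional-linear pieces, so (2) takes constant time to evaluate.

At $\lambda=0$, the step size has the order $1/v$ used for strongly convex losses. At $\lambda=L$, it equals AdaGrad's $D/\sqrt v$. Since $H_L(L)<1$, the whole transition takes place within $z\in[0,1]$. The slope $d\lambda/dz=m_L(\lambda)$ is nevertheless bounded near both ends. These two properties prevent extra factors of $\log n$.

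**Theorem 3.** *Suppose $|\tilde g_{k,j}|\le G_j$. Run Algorithm 1 with the initialization above and $\gamma_{k+1}=\gamma(s_{k+1},v_{k+1})$ from (2). There is an absolute constant $C$ such that, for all $n\ge1$, $u\in X$ and $\mu>0$,*
$$
\begin{aligned}
R_n(u)&\le C\sum_jD_j\sqrt{G_j^2+\sum_{k<n}\tilde g_{k,j}^2},\\
R_n^{2,\mu}(u)&\le C\log(1+n)\sum_jG_jD_j(1+\kappa_j)\log^8(e+\kappa_j),
\end{aligned}
$$
*where $\kappa_j=G_j/(\mu D_j)$.*

FlexGrad's two accumulators thus suffice for gradient descent to attain both minimax orders in $n$, without knowing $\mu$ or the horizon.

## 6 Lower Bounds

Our hard instances are median-estimation problems. Let $U_0,U_1,\dots$ be independent copies of a variable $U\in(-1,1)$ with $\Pr(U<0)=1/2$. The objective is $f(x)=\mathbb E|x-U|$. At a point $x$, the $k$th stochastic gradient is $1$ if $x\ge U_k$ and $-1$ otherwise. We use two kinds of instance.

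- In $\mathcal M_q$, the variable $U$ is symmetric and $\Pr(|U|\le t)=t^{q-1}$. Then $f(x)-f_*=|x|^q/q$ on $[-1,1]$.
- In $\mathcal M_*$, the variable $U$ is zero with probability $1/2$ and otherwise uniform on $(-1,0)$. Then $f(x)-f_*$ equals $x^2/2$ on $[-1,0]$ and $x$ on $[0,\infty)$.

With $X=[-1,1]$, Algorithm 1 never discards a gradient on these instances. Its sequence $(x_k)$ is therefore exactly unconstrained descent FlexGrad.

The first result shows that every exponent in Theorem 2(ii) is sharp. It also determines the average decay of the step size.

**Theorem 4.** *Fix $q\ge2$ and $D\ge2$. On $\mathcal M_q$, as $n\to\infty$, Algorithm 1 satisfies*
$$
\sum_{k<n}\mathbb E[f(\tilde x_k)-f_*]\asymp\sum_{k=1}^n\mathbb E\gamma_k\asymp n^{\frac{q-1}{2q-1}} .
$$

Next we separate the two forms of FlexGrad. By Remark 1, the descent form has error $O(n^{-2/3})$ on $\mathcal M_*$.

**Theorem 5.** *Run anchored FlexGrad on $\mathcal M_*$ with $x_0=1$ and any fixed $D\ge1$. Its output $\bar x_n=\frac1{n+1}\sum_{k\le n}x_k$ satisfies*
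$$
\mathbb Ef(\bar x_n)-f_*=\Omega(n^{-1/2}).
$$

Finally, call projected gradient descent *blind* if its nonnegative step sizes depend only on the round, the horizon, the gradient magnitudes observed so far, and an independent random seed. This includes all fixed schedules, AdaGrad, RMSProp and AdaOGD.

**Theorem 6.** *Let $A\ge1$. Suppose a blind method on $[-1,1]$ satisfies $\mathbb E\sum_{k<N}g_k(x_k-u)\le A$ for all $N\le n$, all $u\in\{\pm1\}$, and all fixed sequences $g_k\in\{\pm1\}$. Then on $\mathcal M_2$,*
$$
\sum_{k<n}\mathbb E[f(x_k)-f_*]\ge2^{-11}\Big\lfloor\frac n{6A}\Big\rfloor .
$$

The bounds for $\mathcal M_2$ also apply to online strongly convex regret. The losses $x\mapsto\tilde g_k(x-\tilde x_k)+\frac12(x-\tilde x_k)^2$ produce the same gradients, and their expected regret against $0$ is $\sum_k\mathbb E[f(\tilde x_k)-f_*]$.

## 7 Conclusion

Inside gradient descent, the FlexGrad step size tracks the distance to a moving anchor. It consequently shrinks faster than AdaGrad's near a curved minimum, and has strongly convex regret of exact order $n^{1/3}$. A steeper rule reaches $\log n$ while retaining the optimal convex order.

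The results concern coordinate-wise step sizes, and the rates are for boxes. They bound regret and the averaged iterate. We have not analyzed the last iterate, the global-norm rule, or moving averages with $\beta<1$. Theorem 3 requires gradient bounds and loses a polylogarithmic factor in $\kappa_j$ relative to a tuned method.

## References

- Abernethy, Bartlett, Rakhlin and Tewari (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.
- Asgari (2026). Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
- Barros, Defazio and Guigues (2026). FlexGrad: a root-free approach to adaptive step sizes. arXiv:2610.09203.
- Bartlett, Hazan and Rakhlin (2007). Adaptive online gradient descent. *NIPS*.
- Cutkosky (2020). Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Cutkosky and Boahen (2017). Stochastic and adversarial online learning without hyperparameters. *NIPS*.
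- Cutkosky and Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Defazio, Zhou and Xiao (2022). Grad-GradaGrad? A non-monotone adaptive stochastic gradient method. Preprint.
- Delyon and Juditsky (1993). Accelerated stochastic approximation. *SIAM J. Optim.*
- Duchi, Hazan and Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Hazan, Agarwal and Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Jordan, Lin and Zhou (2023). Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085.
- Kesten (1958). Accelerated stochastic approximation. *Ann. Math. Statist.*
- Mukkamala and Hein (2017). Variants of RMSProp and Adagrad with logarithmic regret bounds. *ICML*.
- *Revisiting universal online convex optimization.* arXiv:2612.49342.
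- van Erven and Koolen (2016). MetaGrad: multiple learning rates in online learning. *NIPS*.
- Wang, Lu and Zhang (2019). Adaptivity and optimality: a universal algorithm for online convex optimization. *UAI*.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Appendix

All upper bounds are sums over coordinates, so we work in one dimension. Within a round we omit the index $k$ and use a prime for $k+1$. We write
$$
y=x-u,\quad \tilde y=\tilde x-u,\quad r=|x-\tilde x|,\quad a=c-u=y+p,\quad
h=\frac{|g|}{\sqrt{v'}},\quad w=\frac{g^2}{\sqrt{v'}} .
$$
Rounds with $g=0$ leave the state unchanged. In all other rounds, $v/v'=1-h^2$.

### A.1 The anchor and the box

**Proof of Lemma 1.** For locally Lipschitz $\phi$, integration by parts gives
$$
\int_s^{s'}(t-s)\,\partial_t\phi(t)\,dt=g\,\phi(s')-\int_s^{s'}\phi(t)\,dt .
$$
Taking $\phi(t)=\gamma(t,v')$ and $\phi(t)=t\gamma(t,v')$ yields
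$$
\delta_k=\gamma_{k+1}g_k+p_k-p_{k+1},\qquad
\ell_k=s_{k+1}\gamma_{k+1}g_k+\Psi_k-\Psi_{k+1}.
$$
The first expression equals $c_k-c_{k+1}$. Summation by parts gives
$$
\sum_{k<n}g_ky_k=s_ny_n+\sum_{k<n}s_{k+1}\gamma_{k+1}g_k .
$$
Substitute the expression for $\ell_k$ and use $\Psi_0=0$. ∎

For FlexGrad, $p=Ds|s|/(2v)$ and $\Psi=D|s|^3/(3v)$. The substitution $t=s+\tau g$ gives
$$
\delta=h^2\Big(p+\frac D2\theta\Big),\qquad
\ell=h^2\Psi+2Dh^2\int_0^1\tau|s+\tau g|\,d\tau, \tag{3}
$$
where $\theta=2\int_0^1\tau\operatorname{sgn}(s+\tau g)\,d\tau\in[-1,1]$. Hence $v'c'=vc+g^2(x-D\theta/2)$, which proves (1).

The next lemma records the effect of the box for any nonnegative step sizes.

**Lemma 2.** *For $u\in X$,*
$$
\tilde g\tilde y\le gy-|g|r,\qquad |y|=|\tilde y|+r,\qquad r'\le\max\{r,|x'-x|\}.
$$

**Proof.** We have $(x-\tilde x)\tilde y\ge0$, which gives the middle identity. If the gradient is kept, then $g(x-\tilde x)=|g|r$ and the first claim is an equality. If it is discarded, then $\tilde g\tilde y\le0$ and $g=0$. The last claim holds because a point outside $X$ can only step in the direction of $X$. ∎

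### A.2 Guarantees for descent FlexGrad

We pay for the costs $\ell_k$ with a potential that measures the anchor's distance from $u$.

**Proof of Theorem 1.** Rescale $x$ and $u$ so that $D=1$. Put
$$
P=\sqrt v\,|a|^{3/2},\qquad z=|s|/\sqrt{v'},\qquad \chi(t)=\operatorname{sgn}(t)\sqrt{|t|}.
$$
Since $|\chi(t_1)-\chi(t_2)|\le\sqrt{2|t_1-t_2|}$, integration gives
$$
|b+t|^{3/2}\le|b|^{3/2}+\tfrac32\chi(b)\,t+\sqrt2\,|t|^{3/2}.
$$
By (3), $a'=b-h^2\theta/2$, where
$$
b=(1-h^2)a+h^2y=y+\frac{s|s|}{2v'} .
$$
The preceding inequality and convexity imply
$$
|a'|^{3/2}\le(1-h^2)|a|^{3/2}+h^2|y|^{3/2}-\tfrac34h^2\theta\chi(b)+\tfrac12h^3. \tag{4}
$$
If $|s|>|g|$, then $\theta=\operatorname{sgn}s$. Thus $\theta s\ge|s|-2|g|$ in every case. Since $\chi(b-y)=s/\sqrt{2v'}$,
$$
\theta\chi(b)\ge\frac{z-2h}{\sqrt2}-\sqrt{2|y|}.
$$
Multiply (4) by $\sqrt{v'}$ and use $\sqrt{v'}(1-h^2)=\sqrt v\sqrt{1-h^2}\le\sqrt v(1-h^2/2)$. This gives
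$$
P'-P\le-\frac{h^2}2P+w\left[|y|^{3/2}+\frac{3\sqrt2}4\sqrt{|y|}-\frac{3\sqrt2}8z+\Big(\frac{3\sqrt2}4+\frac12\Big)h\right].
$$

Next we bound the cost. From $|p|^{3/2}\le\sqrt2(|a|^{3/2}+|y|^{3/2})$ we get
$$
\Psi=\tfrac13\sqrt v\,(2|p|)^{3/2}\le\tfrac43\big(P+\sqrt v\,|y|^{3/2}\big).
$$
By (3) and the definition of the step size,
$$
\ell\le\tfrac43h^2P+w\big[\tfrac43|y|^{3/2}+z+\tfrac23h\big],\qquad
\gamma_{k+1}g^2\le w(z+h).
$$
Combining these estimates gives
$$
\ell+\tfrac25\gamma_{k+1}g^2+\tfrac83(P'-P)\le w\big[4|y|^{3/2}+3\sqrt{|y|}+6h\big],
$$
because the multiples of $h^2P$ cancel and the coefficient of $z$ is $7/5-\sqrt2<0$.

Finally, $P_0=0$, and maximizing over $s_n$ gives
$$
s_ny_n+\Psi_n=s_na_n-\frac{|s_n|^3}{6v_n}\le\frac{2\sqrt2}3P_n\le\frac83P_n .
$$
Sum over the rounds and apply Lemma 1. ∎

To pass to the box, we first show that the internal iterates stay close to it.

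**Proof of Theorem 2.** We claim that $r_k\le3D$. Suppose this holds through round $k$. Then $|x_i-x_k|\le7D$ for $i\le k$, so (1) gives $|p_k|\le15D/2$. Equivalently, $s_k^2\le15v_k$. Therefore
$$
|x'-x|\le D\,\frac{\sqrt{15v}\,|g|+g^2}{v+g^2}\le D\Big(\frac{\sqrt{15}}2+1\Big)<3D,
$$
and Lemma 2 completes the induction.

It follows that $|y|\le4D$. The two distance terms in Theorem 1 then total at most $19\sqrt{D|\tilde y|}+19\sqrt{Dr}$. Since $w=|g|h$, the arithmetic–geometric mean inequality gives
$$
19w\sqrt{Dr}\le|g|r+91Dwh .
$$
Theorem 1 and Lemma 2 now yield
$$
R_n(u)+\frac25\sum_{k<n}\gamma_{k+1}g_k^2
\le\sum_{k<n}w_k\Big(19\sqrt{D|\tilde y_k|}+97Dh_k\Big). \tag{5}
$$
Part (i) follows from $|\tilde y|\le D$, $h\le1$ and $\sum_kw_k\le2\sqrt{v_n}$.

For (ii), put $\nu=1/(2q-1)\le1/3$ and $\alpha=(1-\nu)/2=(q-1)/(2q-1)$. For $B,t\ge0$,
$$
B\sqrt t-\mu t^q\le B^{1+\nu}\mu^{-\nu},
$$
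because the left side is positive only when $\sqrt t<(B/\mu)^\nu$. We apply this with $B=19w\sqrt D$ and $t=|\tilde y|$. We also have
$$
w^{1+\nu}\le G^{2\nu}g^2(v')^{\alpha-1},\qquad
wh\le G^\nu g^2(v')^{\alpha-1},
$$
and comparison with an integral gives
$$
\sum_{k<n}g_k^2v_{k+1}^{\alpha-1}\le v_n^\alpha/\alpha\le3G^{1-\nu}n^\alpha .
$$
After subtracting $\mu\sum_k|\tilde y_k|^q$, the right side of (5) is therefore at most
$$
3GD\,(19^{4/3}\kappa^\nu+97)\,n^\alpha\le300\,GD(1+\kappa^\nu)\,n^\alpha .\qquad∎
$$

### A.3 Guarantees for the steep variant

The same identity applies, now with the potential $P=\sqrt v\,|a|$.

**Proof of Theorem 3.** Rescale so that $D=v_0=1$ and $|g|\le0.01$. Then $e^L=\sqrt v$, and $\mu$ becomes $1/(100\kappa)$. Write $\lambda=\lambda(s,v)$, $m=m_L(\lambda)$, $\gamma=e^\lambda/v$ and $\beta=\sqrt{v/v'}\ge0.99$. The letter $C$ denotes absolute constants.

*Step 1: properties of the rule.* The function $\log m_L(t)$ is 1-Lipschitz in each of $t$ and $L$, and is nondecreasing in $L$. In particular, $e^tm_L(t)$ is nondecreasing in $t$. Also,
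$$
4\le m\le(2+L/2)^2\le4v^{1/4}.
$$
For $s>0$, differentiating (2) gives
$$
\partial_s\lambda=m/\sqrt v\le4,\qquad
\partial_s\gamma=\gamma m/\sqrt v\ge4\gamma/\sqrt v. \tag{6}
$$
A change of variables gives $\sqrt v\,|p|=\int_0^\lambda e^t/m_L(t)\,dt$. The integrand starts at $1/4$, and its derivative is at most twice its value. Hence
$$
e^\lambda/m\le\tfrac14+2\sqrt v\,|p|. \tag{7}
$$
Since $m_L\le m_{L'}\le m_L/\beta$, we have $\beta H_L\le H_{L'}\le H_L$. Thus $\lambda(\beta t,v)\le\lambda(t,v')\le\lambda(t,v)$ for all $t$, that is,
$$
\beta^2\gamma(\beta t,v)\le\gamma(t,v')\le\beta^2\gamma(t,v). \tag{8}
$$
For $t$ between $s$ and $s'$, we get $\lambda(t,v')\le\lambda+0.04$. The monotonicity and Lipschitz properties above then give
$$
\gamma(t,v')\le2\gamma,\qquad
|\partial_t\gamma(t,v')|\le\frac{e^{0.08}e^\lambda m}{\beta(v')^{3/2}}\le\frac{2\gamma m}{\sqrt v}. \tag{9}
$$
Let $\delta^{(1)}$ and $\delta^{(2)}$ be the two integrals defining $\delta$. By (8), $\delta^{(2)}$ has the sign of $s$. Integrating (8) and (9) gives
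$$
|\delta^{(1)}|\le\frac{g^2\gamma m}{\sqrt v},\qquad
h^2|p|\le|\delta^{(2)}|\le2(1-\beta)|s|\gamma\le2h^2|s|\gamma. \tag{10}
$$
If $s,s'>0$, both integrals are nonnegative, so $c'\le c$.

*Step 2: boundedness.* We show by induction that $r_k\le1$ and $|p_k|\le4$. If these hold through round $k$, then (7) gives $\gamma\le33$. By (9), $|x'-x|\le0.66$, so $r_{k+1}\le1$.

Suppose $s_{k+1}>0$; the negative case is symmetric, and the zero case is trivial. Let $i$ be the least index such that $s_i,\dots,s_{k+1}$ are all positive. Then $s_i\le0.01$, so $p_i\le1$. Also $c_{k+1}\le c_i$, and hence
$$
p_{k+1}\le p_i+x_i-x_{k+1}\le4 .
$$

Now (7) gives $e^\lambda\le9me^L$. Since $m=4$ when $\lambda\ge L$, we always have $\lambda\le L+\log36$. Using $H_L(L)<1$, we conclude that
$$
|s|\le2\sqrt v,\qquad e^\lambda m\le144\sqrt v. \tag{11}
$$
Together with (9) and (10), this implies
$$
|\delta|\le\frac{2g^2e^\lambda m}{v^{3/2}},\qquad
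\ell\le\frac{Cg^2e^\lambda m}{v}. \tag{12}
$$

*Step 3: rounds with $|p|\ge4|y|+v^{-1/2}$.* By symmetry, assume $s>0$. If $s\le0.01$, then $p\le0.02/v$, which is excluded. Thus $s>0.01$ and $s'>0$.

By (7), $e^\lambda\le3m\sqrt v\,p$, so (12) gives
$$
0\le\delta\le6g^2m^2p/v\le p/2 .
$$
Since $3p/4\le a\le5p/4$, we have $|a'|=a-\delta$. Moreover, $1-\beta\le0.6h^2$, and $h^2p\le\delta$ by (10). Therefore
$$
P'-P=\sqrt{v'}\,\big[(1-\beta)a-\delta\big]\le-\tfrac14\sqrt{v'}\,\delta .
$$
For $t$ between $s$ and $s'$, (6) and (11) give $\partial_t[t\gamma(t,v')]\le\frac94\sqrt{v'}\,\partial_t\gamma(t,v')$. The second integral in $\ell$ is at most $s\,\delta^{(2)}$. Hence $\ell\le\frac94\sqrt{v'}\,\delta$, and
$$
\ell+9(P'-P)\le0 .
$$

*Step 4: all other rounds.* Put $\xi=1+\sqrt v\,|y|$ and $\varphi(\xi)=\xi\log^4(e\xi)$. Here $\sqrt v\,|p|\le4\xi$ and $\sqrt v\,|a|\le5\xi$. By (7),
$$
e^\lambda\le9\xi m\le9\xi(2+\lambda)^2\le144\,\xi e^{\lambda/2}.
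$$
Thus $2+\lambda\le C\log(e\xi)$, and $e^\lambda m\le9\xi m^2\le C\varphi(\xi)$. We also have $\xi\le3\sqrt v$, because $|y|\le2$.

Since $P'-P\le g^2|a|/(2\sqrt v)+\sqrt{v'}\,|\delta|$, the bounds (11) and (12) give
$$
\ell+9(P'-P)\le\frac{Cg^2}v(\xi+e^\lambda m)\le\frac{Cg^2}v\min\{\sqrt v,\varphi(\xi)\}.
$$

*Step 5: summation.* We have $P_0\le1$. Since $\Psi_n\le s_np_n$, we also have $s_ny_n+\Psi_n\le s_na_n\le2P_n$. Lemmas 1 and 2 yield
$$
R_n(u)\le9+\sum_{k<n}\left[\frac{Cg_k^2}{v_k}\min\{\sqrt{v_k},\varphi(\xi_k)\}-|g_k|r_k\right]. \tag{13}
$$
The first entry of the minimum gives $R_n(u)\le C\sqrt{v_n}$, which is the first claim.

For the second claim, write $\xi=\tilde\xi+\sqrt v\,r$ with $\tilde\xi=1+\sqrt v\,|\tilde y|$. Considering which summand is larger gives
$$
\varphi(\xi)\le C\varphi(\tilde\xi)+2\sqrt v\,r\log^4(9\sqrt v).
$$
Once $v$ exceeds an absolute constant $v_*$, the contribution of the last term to (13) is at most $|g|r$. The earlier rounds contribute at most $C$ in total, since their squared gradients sum to at most $v_*$.

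Since $\mu\tilde y^2\ge(g^2/v)\,\mu(\tilde\xi-1)^2$, we obtain
$$
R_n^{2,\mu}(u)\le C+\sup_{\xi\ge1}\big[C\varphi(\xi)-\mu(\xi-1)^2\big]\sum_{k<n}\frac{g_k^2}{v_k}.
$$
The bracket is positive only if $\xi\le C(1+1/\mu)\log^4(e+1/\mu)$. Its supremum is therefore at most $C(1+1/\mu)\log^8(e+1/\mu)$. The sum is at most $2\log v_n\le2\log(1+n)$. Undoing the scaling proves the theorem. ∎

### A.4 Lower bounds

On a median problem, $v_k=k$, and the mean gradient at $x$ is $F(x)=2\Pr(U\le x)-1$. The next lemma shows that the gradient sum must fluctuate when the mean gradients are small.

**Lemma 3.** *For any method and any $1\le W\le n$,*
$$
\sum_{k=0}^{n-W}\mathbb E|s_{k+W}-s_k|\ge(n-W)\sqrt{W/3}-W\sum_{k<n}\mathbb E|F(x_k)| .
$$

**Proof.** Let $\varepsilon_k=1$ if $U_k<0$ and $\varepsilon_k=-1$ otherwise. These are independent uniform signs. Given $x_k$, the difference $g_k-\varepsilon_k$ has a fixed sign and mean $F(x_k)$. Thus $\mathbb E|g_k-\varepsilon_k|=\mathbb E|F(x_k)|$.

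By Hölder's inequality, a sum $Z$ of $W$ independent signs satisfies
$$
\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{W/3}.
$$
Apply the triangle inequality in each window, and note that each round lies in at most $W$ windows. ∎

In the next two proofs, $n$ is large and implicit constants may depend on $q$ and $D$.

**Proof of Theorem 4.** Let $\alpha=(q-1)/(2q-1)$ and $S=\sum_{k<n}\mathbb E|\tilde x_k|^q$. The total expected error is $S/q$. Here $F(x)=\operatorname{sgn}(x)|\tilde x|^{q-1}$, so $\mathbb ER_n^{q,1/2}(0)=S/2$. Theorem 2(ii) gives both upper bounds.

By Hölder's inequality,
$$
\sum_{k<n}\mathbb E|F(x_k)|\le n^{1/q}S^{1-1/q}\lesssim n^{1-\alpha}.
$$
Apply Lemma 3 with $W=\lfloor\epsilon n^{2\alpha}\rfloor$. Its positive term has order $\sqrt\epsilon\,n^{1+\alpha}$, and its negative term is $O(\epsilon n^{1+\alpha})$. For a small fixed $\epsilon$, it follows that
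$$
\sum_{k\le n}\mathbb E|s_k|\gtrsim n^{1+\alpha}. \tag{14}
$$
Since $\gamma_k\ge|s_k|/n$, this proves the lower bound on the step sizes.

To bound $S$ from below, choose $N\in[n/2,n)$ with $\mathbb E|\tilde x_N|^q\lesssim n^{\alpha-1}$. Since $r_k\le3D$, we have $|x_k|\le(1+3D)|\tilde x_k|$. Since $s_k$ is an integer, (3) gives $\ell_k\ge D|s_k|/(3(k+1))$. Minimizing over $s_N$ gives $s_Nx_N+\Psi_N\ge-\sqrt N|x_N|^{3/2}$. Lemma 1 therefore implies
$$
(1+3D)S\ge\sum_{k<N}\mathbb E[g_kx_k]
\ge\frac D{3N}\sum_{k<N}\mathbb E|s_k|-\sqrt N\,\mathbb E|x_N|^{3/2}.
$$
The first term is $\gtrsim n^\alpha$, by (14) at horizon $N-1$. By Jensen's inequality, the second is $O(n^{(q-2)/(2q-1)})=o(n^\alpha)$. ∎

For the anchored form, the kink of $\mathcal M_*$ pushes the fluctuations to one side, so averaging does not cancel them.

**Proof of Theorem 5.** Put $\sigma_k=\sqrt{k/D}$ and $\zeta_k=s_k-\sigma_k$. For $k\ge1$,
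$$
x_k=\frac Dk\big(\sigma_k^2-s_k|s_k|\big).
$$
If $\zeta_k\le0$, then $x_k\ge0$, so $g_k=1$ and $\zeta_{k+1}\ge\zeta_k$. Otherwise $\zeta_{k+1}\ge\zeta_k-2$. Hence $\zeta_k\ge-2$ for all $k$. Writing $x_\pm$ for positive and negative parts, the displayed formula gives
$$
(x_k)_+\lesssim(k+1)^{-1/2},\qquad |\zeta_k|\le2+\sqrt k\,(x_k)_- .
$$
The sum $s_k$ can increase only when $x_k\ge-1$, which forces $s_k\le\sqrt{2k}$. Thus $s_n\le\sqrt{2n}+1$.

Let $Y=\sum_{k\le n}\mathbb E(x_k)_-$. Since $\mathbb Es_n=\sum_{k<n}\mathbb EF(x_k)$ and $F(x)_-\le x_-$,
$$
\sum_{k<n}\mathbb E|F(x_k)|\le\sqrt{2n}+1+2Y .
$$
The left side of Lemma 3 is at most $2\sum_{k\le n}\mathbb E|\zeta_k|+W\sigma_n$. Therefore
$$
4(n+1)+2\sqrt n\,Y+W\sqrt n\ge(n-W)\sqrt{W/3}-W\big(\sqrt{2n}+1+2Y\big).
$$
Taking $W=\lfloor\sqrt n\rfloor$ gives $Y\gtrsim n^{3/4}$. The positive parts sum to $O(\sqrt n)$, so $-\mathbb E\bar x_n\gtrsim n^{-1/4}$. By Jensen's inequality,
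$$
\mathbb Ef(\bar x_n)-f_*\ge f(\mathbb E\bar x_n)-f_*\gtrsim n^{-1/2}.\qquad∎
$$

Finally, a blind method must be able to travel a constant distance in every window of length about $A$. Under noise, each such window costs a constant.

**Proof of Theorem 6.** On gradients in $\{\pm1\}$, the update is $x_{k+1}=\Pi(x_k-\eta_kg_k)$, where the schedule $(\eta_k)$ depends only on the seed. Let $W=\lceil2A\rceil\le3A$. Fix $i$ with $i+2W\le n$, and put $T=\sum_{k=i}^{i+W-1}\eta_k$.

Feed the method independent uniform signs before round $i$. Then feed it one fresh uniform sign $\varepsilon$ for $W$ rounds. Its expected regret against $u=-\varepsilon$ is at least $W(1-\mathbb E\min\{T,2\})$. Hence
$$
\mathbb E\min\{T,2\}\ge\tfrac12,\qquad\text{and so}\qquad \mathbb E\min\{T,\tfrac12\}\ge\tfrac18. \tag{15}
$$

Now run the method on $\mathcal M_2$ and condition on the seed. With $\bar\eta_k=\min\{\eta_k,1/2\}$, we claim that
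$$
\mathbb E[x_{k+1}^2\mid x_k=x]\ge(1-4\bar\eta_k)x^2+\bar\eta_k^2/4 .
$$
There are three cases.

- If $\eta_k\le1/2$ and $|x|\le1/2$, the left side equals $(1-2\eta_k)x^2+\eta_k^2$.
- If $\eta_k\le1/2<|x|$, it is at least $(|x|-\eta_k)^2\ge(1-4\eta_k)x^2+\eta_k^2$.
- If $\eta_k>1/2$, the right side is $1/16-x^2$, so we may assume $|x|\le1/2$. With probability at least $1/4$ the step points outward, and then $|x_{k+1}|\ge1/2$.

Write $Q_k=\mathbb Ex_k^2$, still conditionally on the seed. Since $4\bar\eta Q\le\bar\eta^2/8+32Q^2$,
$$
Q_{k+1}\ge Q_k-32Q_k^2+\bar\eta_k^2/8. \tag{16}
$$
Let $\Sigma=\sum_{k=i}^{i+2W-1}Q_k$, and suppose first that $\Sigma\le1/64$. Fix $k\in[i+W,i+2W)$ and put $M=\max_{i\le l\le k}Q_l$. Summing (16) from an index attaining $M$ gives $Q_k\ge M-32M\Sigma\ge M/2$. Summing from $i$ gives
$$
Q_k\ge\frac18\sum_{l=i}^{i+W-1}\bar\eta_l^2-\frac M2 .
$$
These two bounds and Cauchy–Schwarz imply $Q_k\ge\min\{T,1/2\}^2/(16W)$. Thus
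$$
\Sigma\ge\min\{T,1/2\}^2/16 .
$$
This inequality also holds when $\Sigma>1/64$.

Averaging over the seed and using (15) gives $\mathbb E\Sigma\ge2^{-10}$. There are at least $\lfloor n/(6A)\rfloor$ disjoint blocks of length $2W$, and $f(x)-f_*=x^2/2$. Summing over the blocks proves the theorem. ∎
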